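\documentclass[letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cor}{\operatorname{cor}}

\title{Optimal SGD for Rough Noise using Multiscale Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Hessian-corrected momentum and variance reduction find an $\epsilon$-critical point of a non-convex stochastic objective in $O(\epsilon^{-3})$ queries if the gradient noise is Lipschitz in mean square. ReLU, hinge and quantile losses violate this condition. We determine the complexity for every mean-square modulus of continuity $\omega$ of the noise. For $L$-smooth objectives with initial gap $\Delta$ and gradient variance $\sigma^2$, the optimal number of queries is, up to absolute constants,
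\[
\frac{\Delta}{\epsilon^3}\left(\int_{\epsilon/L}^\infty\frac{\omega(r)}{r^{3/2}}\,dr\right)^2+\frac{L\Delta+\sigma^2}{\epsilon^2}.
\]
Thus the rate $\epsilon^{-3}$ is attainable exactly when the integral converges at zero, and any H\"older exponent above $1/2$ suffices. At exponent $1/2$, which is what kinks produce, the complexity is $\Theta(\epsilon^{-3}\log^2(1/\epsilon))$. The algorithm corrects its momentum at every dyadic lag. The lower bound holds for all randomized algorithms, even those that reuse samples and observe derivatives of every order.
\end{abstract}

\section{Introduction}
Most large models are trained with Stochastic Gradient Descent (SGD) or one of its momentum variants. The objectives are non-convex, so the usual theoretical goal is an $\epsilon$-critical point, where the gradient has norm at most $\epsilon$. For a smooth objective and gradients of bounded variance, SGD finds one in $O(\epsilon^{-4})$ queries \cite{GL}, and no algorithm does better in the worst case \cite{A23}.

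Faster rates come from correcting the momentum for the movement of the iterate. Tran and Cutkosky \cite{TC} do this with a Hessian-vector product, and STORM \cite{CO} does it with a difference of two gradients of the same sample. Such corrections reach the rate $\epsilon^{-3}$. They rely on a common property: moving the iterate by $r$ changes the gradient noise by $O(r)$ in root mean square.

A single kink destroys this property. Let $f(x,z)=|x-z|$ with $z$ uniform on $[0,1]$. The expected loss is smooth, with second derivative $2$ on $(0,1)$. Yet the sampled Hessian is almost surely zero, so the Hessian correction does nothing. Gradient differences are unbiased, but a move of length $r$ flips the sampled gradient with probability $r$, so they have size $\sqrt r$. The ReLU networks on which these methods are tested have jumps of the same kind. This raises a basic question: how much regularity of the noise is needed to beat SGD, and by how much can SGD then be beaten?

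\subsection{Contributions}
We answer this question up to absolute constants. Let $\omega(r)$ bound the root-mean-square change of the noise over distance $r$. The optimal complexity is governed by
\[
\I(r)=\int_r^\infty\frac{\omega(s)}{s^{3/2}}\,ds .
\]
Its leading term is $\Delta\,\I(r_\epsilon)^2/\epsilon^3$, where $r_\epsilon$ is of order $\epsilon$ for smooth objectives and of order $\sqrt\epsilon$ for second-order smooth ones. Table \ref{tab:rates} lists the H\"older cases. The exponents in its first and last rows were known \cite{A20,A23}. To our knowledge the other rows and the general formula are new.

\begin{table}[h]
\centering
\caption{Optimal number of queries for $\omega(r)=\min\{r^\nu,1\}$, with all other parameters fixed.}
\label{tab:rates}
\begin{tabular}{lll}
\toprule
Noise & Smooth objective & Second-order smooth objective\\
\midrule
$\nu=0$ (bounded variance) & $\Theta(\epsilon^{-4})$ & $\Theta(\epsilon^{-7/2})$\\
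$0<\nu<1/2$ & $\Theta(\epsilon^{-4+2\nu})$ & $\Theta(\epsilon^{-7/2+\nu})$\\
$\nu=1/2$ & $\Theta(\epsilon^{-3}\log^2(1/\epsilon))$ & $\Theta(\epsilon^{-3}\log^2(1/\epsilon))$\\
$1/2<\nu<1$ & $\Theta(\epsilon^{-3})$ & $\Theta(\epsilon^{-3})$\\
$\nu=1$ (mean-square smooth) & $\Theta(\epsilon^{-3})$ & $\Theta(\epsilon^{-3})$\\
\bottomrule
\end{tabular}
\end{table}

The algorithm is normalized SGD with logarithmically many momentum buffers. It evaluates each sample at no more than two points. On piecewise smooth losses whose kinks are not concentrated, it needs $O(\epsilon^{-3}\log^2(1/\epsilon))$ gradients. The usual analysis of STORM gives $O(\epsilon^{-7/2})$ for them.

Most of the work is in the lower bound. A hard instance with a single length scale can only give $\sup_r\omega(r)^2/r$ in place of $\I^2$. We build one objective that makes every algorithm pay for all scales at once, and we show that a query is useful at only a constant number of scales on average.

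Sections \ref{sec:related} and \ref{sec:setup} cover earlier work and the formal setting. Section \ref{sec:alg} presents the algorithm, Section \ref{sec:lower} the lower bound, and Section \ref{sec:adaptive} a variant that needs no problem parameters. Section \ref{sec:apps} gives applications and Section \ref{sec:conclusion} concludes.

\subsection{Related works}\label{sec:related}
Recursive gradient estimators originate with SARAH \cite{Ng}. They give the rate $\epsilon^{-3}$, up to logarithms, for smooth or mean-square smooth samples \cite{Fang,ZXG,CO}. Hessian-vector products of bounded variance give the same rate \cite{A20,TC}. Recent work allows heavy tails, with noise increments that still scale linearly in the distance \cite{HT}. Without any regularity of the noise, a Lipschitz Hessian of the objective gives $\epsilon^{-7/2}$ \cite{CM}. Methods for general non-smooth losses \cite{CMO} also yield $\epsilon^{-4}$ and $\epsilon^{-7/2}$ when the expected loss is smooth or second-order smooth.

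The ingredients of our algorithm are known. Nested reference points appear in \cite{ZXG}, and binary trees of gradient differences are used in private optimization \cite{Asi,Arora}, in each case for smooth samples. Our batch sizes follow the allocation rule of multilevel Monte Carlo \cite{Giles}. At the finest scale we use the correction of \cite{TC}, computed by extrapolation as in implicit gradient transport \cite{Arnold,CM}.

The classical lower bounds \cite{Carmon,A23,A20} use a chain of hidden directions together with a soft projection, and we borrow both devices. The stochastic ones among them hide each link behind a rare event at one length scale. A slope that points forward only along a hidden path goes back to Vavasis \cite{Vav}; see \cite{ZLS} for a recent version with a clock coordinate and \cite{Wu} for registers that certify completed tasks. These last three works concern exact oracles. The new parts of our construction are a weighted vote among scales and the information bound of Lemma \ref{lem:info}.

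\subsection{Problem setup}\label{sec:setup}
The objective is $F(x)=\E_z[f(x,z)]$ on $\R^d$, and the starting point is $x_0$. For all $x$ and $y$ we assume
\begin{equation}\label{eqn:F}
F(x_0)-\inf F\le\Delta,\qquad \|\nabla F(x)-\nabla F(y)\|\le L\|x-y\|,\qquad \|\nabla^2F(x)-\nabla^2F(y)\|\le\rho\|x-y\|.
\end{equation}
We allow $\rho=\infty$, which drops the last condition. For each $x$, the loss $f(\cdot,z)$ is almost surely differentiable at $x$. The noise $\xi(x,z)=\nabla f(x,z)-\nabla F(x)$ has mean zero, and for $x\ne y$,
\begin{equation}\label{eqn:noise}
\E\|\xi(x,z)\|^2\le\sigma^2,\qquad \E\|\xi(x,z)-\xi(y,z)\|^2\le\omega(\|x-y\|)^2 .
\end{equation}
Here $\omega\le2\sigma$ is a \emph{modulus}: a positive, bounded, non-decreasing function on $(0,\infty)$ with $\omega(r)/r$ non-increasing. This shape costs no generality. The least non-decreasing function satisfying (\ref{eqn:noise}) is subadditive, so it is within a factor of two of its concave majorant. Bounded variance alone is $\omega=2\sigma$. For twice continuously differentiable samples, Hessian variance $\sigma_H^2$ as in \cite{TC} gives $\omega(r)=\min\{\sigma_Hr,2\sigma\}$.

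A \emph{query} names a point $x$ and one member $z_s$ of an i.i.d.\ sequence of samples. Our algorithms use only $\nabla f(x,z_s)$. In the lower bound, a query returns the value and all derivatives of $f(\cdot,z_s)$ at $x$, and old samples may be queried again at any time. The goal is an output $\hat x$ with $\E\|\nabla F(\hat x)\|\le\epsilon$, in every dimension. We write
\[
r_\epsilon=\max\left\{\frac\epsilon L,\sqrt{\frac\epsilon\rho}\right\},\qquad
\T(\epsilon)=\frac{\Delta\,\I(r_\epsilon)^2}{\epsilon^3}+\frac{\sigma^2}{\epsilon^2},\qquad
\Sigma(r)=\sum_{l\ge0}\frac{\omega(2^lr)}{\sqrt{2^lr}} .
\]
By Lemma \ref{lem:integral} in the appendix, $\Sigma(r)$ and $\I(r)$ agree up to a factor of two, and rescaling $r$ by a constant changes them by a constant factor. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\section{SGD with multiscale momentum}\label{sec:alg}
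It helps to see first why one momentum buffer is not enough. Let $D_b(x,y)$ be the average of $\nabla f(x,z)-\nabla f(y,z)$ over $b$ fresh samples. Corrected momentum has the form
\[
\hat g_t=(1-\alpha)\big(\hat g_{t-1}+D_b(x_t,x_{t-1})\big)+\alpha\cdot(\text{minibatch gradient at }x_t).
\]
With steps of length $\eta$, the usual bound on its mean squared error is of order $(\alpha\sigma^2+\omega(\eta)^2/\alpha)/b$, which is at least $\sigma\omega(\eta)/b$. For $\omega(r)=\min\{r^\nu,1\}$ and $\eta\approx\epsilon$, this leads to $\epsilon^{-4+\nu}$ queries.

The update uses only two lags, one step and infinity. At an intermediate distance $r$, a gradient difference costs $\omega(r)^2/\epsilon^2$ samples, or $\omega(r)^2/(r\epsilon^2)$ per unit of distance traveled. For $\nu\ge1/2$ this price is $O(\epsilon^{-2})$ at every $r$. So we can afford a correction at every dyadic lag, and then errors never pile up at any one of them.

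\begin{algorithm}[h]
\caption{Normalized SGD with Multiscale Momentum}\label{alg:main}
\begin{algorithmic}
\STATE{\bfseries Input:} point $x_0$, learning rate $\eta$, horizon $T$, block length $K$, batch sizes $b,b_0,b_1,\dots$
\STATE $\hat g_0\leftarrow$ average of $\nabla f(x_0,z)$ over $b$ samples.
\FOR{$t=1\dots T-1$}
\STATE $x_t\leftarrow x_{t-1}-\eta\,\hat g_{t-1}/\|\hat g_{t-1}\|$ \quad (no move if $\hat g_{t-1}=0$).
\IF{$K$ does not divide $t$}
\STATE $\hat g_t\leftarrow\hat g_{t-1}+\frac1K D_1\big(x_{t-1}+K(x_t-x_{t-1}),\,x_{t-1}\big)$.
\ELSE
\STATE Let $l$ be the largest integer such that $K2^l$ divides $t$, and let $s=t-K2^l$.
\STATE $\hat g_t\leftarrow\hat g_s+D_{b_l}(x_t,x_s)$.
\ENDIF
\ENDFOR
\STATE Output $\hat x$, drawn uniformly from $x_0,\dots,x_{T-1}$.
\end{algorithmic}
\end{algorithm}

The first branch is a Hessian-vector product, computed as a finite difference over the distance $K\eta$. The second branch needs only $O(\log T)$ stored pairs $(x_s,\hat g_s)$.

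\begin{Theorem}\label{thm:upper}
Assume (\ref{eqn:F}), (\ref{eqn:noise}) and $\epsilon^2\le L\Delta$. Let $r=r_\epsilon/16$ and $\delta=\epsilon/16$, and set
\[
K=\Big\lceil\frac{\omega(r)^2}{\delta^2}+\frac{2Lr}{\epsilon}\Big\rceil,\quad \eta=\frac rK,\quad T=\Big\lceil\frac{4\Delta}{\eta\epsilon}\Big\rceil,\quad b=\Big\lceil\frac{\sigma^2}{\delta^2}\Big\rceil,\quad b_l=\Big\lceil\frac{\Sigma(r)\,\omega(2^lr)\sqrt{2^lr}}{\delta^2}\Big\rceil .
\]
Then Algorithm \ref{alg:main} has $\E\|\nabla F(\hat x)\|\le\epsilon$ and makes at most $C\big(\T(\epsilon)+L\Delta/\epsilon^2\big)$ queries.
\end{Theorem}

The proof uses two lemmas. The first is the standard descent bound for normalized steps \cite{CM,TC}. The second controls the momentum error $\hat\epsilon_t=\hat g_t-\nabla F(x_t)$. Both hold for any choice of parameters. All lemmas are proved in the appendix.

\begin{Lemma}\label{lem:descent}
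$\displaystyle\E\|\nabla F(\hat x)\|\le\frac{\Delta}{\eta T}+\frac{L\eta}2+2\max_t\E\|\hat\epsilon_t\|$.
\end{Lemma}

\begin{Lemma}\label{lem:error}
With $r=K\eta$, every $t$ satisfies
\[
\E\|\hat\epsilon_t\|\le\min\{2Lr,\rho r^2\}+\Bigg(\frac{\sigma^2}b+\frac{\omega(r)^2}K+\sum_{l\ge0}\frac{\omega(2^lr)^2}{b_l}\Bigg)^{1/2}.
\]
\end{Lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The choice of $r$ gives $\min\{2Lr,\rho r^2\}\le\epsilon/8$. Each of the three terms under the square root is at most $\delta^2$, so $\E\|\hat\epsilon_t\|\le\epsilon/4$. Since $\eta\le\epsilon/(2L)$, Lemma \ref{lem:descent} gives $\E\|\nabla F(\hat x)\|\le\epsilon/4+\epsilon/4+\epsilon/2$.

Level $l$ is used at most $T/(K2^l)=\eta T/(2^lr)$ times. The number of samples is therefore at most
\[
b+T+\sum_{l\ge0}\frac{\eta T}{2^lr}\cdot\frac{\Sigma(r)\,\omega(2^lr)\sqrt{2^lr}}{\delta^2}=b+T+\frac{\eta T\,\Sigma(r)^2}{\delta^2}.
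\]
From $\epsilon^2\le L\Delta$ we get $\eta T\le5\Delta/\epsilon$. Using $\omega(r)^2/r\le\Sigma(r)^2$ and $1/r\le16L/\epsilon$,
\[
T\le\frac{5\Delta}{\epsilon}\cdot\frac Kr\le\frac{5\Delta}\epsilon\left(\frac{\Sigma(r)^2}{\delta^2}+\frac{18L}\epsilon\right).
\]
Finally $\Sigma(r)\le8\I(r_\epsilon)$ by Lemma \ref{lem:integral}, and each sample is queried at most twice.
\end{proof}

\section{A matching lower bound}\label{sec:lower}
Algorithm \ref{alg:main} keeps an accurate gradient along its whole path. One might hope to save queries by skipping some scales, or by letting one query serve several. The next theorem rules this out.

\begin{Theorem}\label{thm:lower}
Fix $\Delta,L,\rho,\sigma$ and a modulus $\omega\le2\sigma$, and let $\epsilon r_\epsilon\le c\Delta$. Suppose a randomized algorithm makes at most $Q$ queries and has $\E\|\nabla F(\hat x)\|\le\epsilon$ on every problem with $C^\infty$ samples that satisfies (\ref{eqn:F}) and (\ref{eqn:noise}). Then
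\[
Q\ge c\left(\T(\epsilon)+\frac{\Delta}{\epsilon r_\epsilon}\right).
\]
\end{Theorem}

For $\rho=\infty$ we have $\Delta/(\epsilon r_\epsilon)=L\Delta/\epsilon^2$, so Theorems \ref{thm:upper} and \ref{thm:lower} match term by term. For finite $\rho$ they match as soon as $L\epsilon\le\I(r_\epsilon)^2$, which holds for all small $\epsilon$.

The hard objective has a clock that runs from $0$ to $N$. Its gradient contains one hidden vector for each scale, and the vector at scale $\tau$ is replaced every $\tau$ units of time. At every integer time there is a checkpoint, which opens only for a point that is correlated with a fixed weighted fraction of the current vectors. The checkpoint reveals nothing about the remaining ones. Finally, each scale is masked by noise from the other scales, so its vector can be read only by comparing queries at about the right distance.

\paragraph{Scales.} We first work in normalized units. Fix an integer $N\ge1$ and a modulus $\bar\omega$ that is constant on $[N,\infty)$, and let $\bar\I$ be its integral. We discretize $\bar\omega$ in a way familiar from interpolation theory \cite{BK}.

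\begin{Lemma}\label{lem:scales}
There are powers of two $16=\tau_1<\dots<\tau_J$, with $J\le N$, such that the values $\omega_j=\bar\omega(\tau_j)$ satisfy
\begin{equation}\label{eqn:scales}
\omega_{j+1}\ge2\omega_j,\qquad \frac{\omega_{j+1}}{\tau_{j+1}}\le\frac{\omega_j}{2\tau_j},\qquad S:=\sum_{j=1}^J\frac{\omega_j}{\sqrt{\tau_j}}\ge c\,\bar\I(1).
\end{equation}
\end{Lemma}

In particular $\tau_{j+1}\ge4\tau_j$. Scale $j$ receives the weight $w_j=\omega_j/(S\sqrt{\tau_j})$, so that $\sum_jw_j=1$.

\paragraph{Building blocks.} Fix a non-decreasing $C^\infty$ function $\psi$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let
\begin{gather*}
\pi(s)=\psi(s+1)-\psi(s),\qquad \chi(s)=\psi(2-s)\psi(2+s),\\
\cor(u,y)=\frac{\langle u,y\rangle}{\sqrt{1+\|y\|^2}},\qquad \phi(u,y)=\psi\big(16\cor(u,y)-1\big).
\end{gather*}
The function $\pi$ is non-negative, vanishes outside $(-1,1)$, and its integer translates sum to one. The window $\chi$ is $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. We extend any function $V$ on $\Z^2$ to $\R^2$ by
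\[
\widetilde V(\theta,h)=\sum_{p\in\Z^2}V(p)\,\pi(\theta-p_1)\,\pi(h-p_2).
\]
For $1\le l\le J$ and $m\in\Z^2$, the \emph{tent} of level $l$ with center $\tau_lm$ is
\[
\Lambda_{l,m}(p)=(1-|p_1/\tau_l-m_1|)_+\,(1-|p_2/\tau_l-m_2|)_+ .
\]
The tents of each level sum to one. Distances in the plane are measured in the maximum norm.

\paragraph{The objective.} The variable is $x=(\theta,y_1,\dots,y_J,e_1,\dots,e_N)$, with clock $\theta\in\R$ and registers $y_j,e_n\in\R^k$ for a large $k$. We start at $x_0=0$. Draw independent uniform unit vectors in $\R^k$: \emph{secrets} $u_{j,i}$ for $1\le j\le J$ and $0\le i\le\lceil N/\tau_j\rceil$, and \emph{keys} $v_1,\dots,v_N$. With a constant $R\ge1$, define
\begin{gather*}
|y|_w=\Big(\sum_jw_j\|y_j\|^2\Big)^{1/2},\qquad h(y)=\int_0^{|y|_w/R}\psi(s-1)\,ds,\qquad U_j=\sum_i\Lambda_{j,(i,0)}\,u_{j,i},\\
i_j(n)=\lfloor n/\tau_j+1/2\rfloor,\qquad M_n(y)=\psi\Big(4\sum_jw_j\,\phi(u_{j,i_j(n)},y_j)-1\Big).
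\end{gather*}
The function $M_n$ is checkpoint $n$. The height $h$ switches scale $j$ off once $|y|_w$ exceeds about $R\tau_j$, which keeps the objective smooth. Let $\phi_n=\phi(v_n,e_n)$ for $1\le n\le N$, let $\phi_n=1$ for $n\le0$, and let $\phi_n=0$ for $n>N$. The objective is
\[
F=\sum_j\frac{\sqrt{w_j}}2\|y_j\|^2-H+\lambda E+AZ,
\]
where $R$, $\lambda$ and $A$ are absolute constants fixed in Appendix \ref{app:regular}, and
\begin{align*}
H&=\sum_j\sqrt{w_j}\,\big\langle\widetilde U_j(\theta,h(y)),y_j\big\rangle,\\
E&=\sum_{n=1}^N\Big[\tfrac12\|e_n\|^2-50\big(1+\cor(v_n,e_n)\big)\big(\chi(\theta-n)M_n(y)\,\phi_{n-1}+\phi_{n+1}\big)\Big],\\
Z&=\int_0^\theta\Big(1-2\sum_{n\in\Z}\pi(s-n)\,\phi_n\Big)ds .
\end{align*}
The term $H$ pulls the registers $y_j$ toward the current secrets. The term $E$ pulls $e_n$ toward its key when checkpoint $n$ is open and the previous key is held, or when the next key is held. The term $Z$ pushes the clock forward where the keys are held, and backward elsewhere.

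\paragraph{The noise.} A sample $z$ consists of independent vectors $\zeta_{j,l,m}\sim\mathcal N(0,I_k/k)$, one for each $j$ and each tent whose center is within $N+4\tau_J$ of the origin. Let
\[
W_j=\sum_{l,m}2^{-|j-l|/2}\,\omega_l\,\Lambda_{l,m}\,\zeta_{j,l,m},\qquad f(x,z)=F(x)-\sum_j\big\langle\widetilde W_j(\theta,h(y)),y_j\big\rangle .
\]

\begin{Lemma}\label{lem:regular}
There is an absolute constant $C_1\ge1$ such that, for all large $k$ and all secrets and keys, $F(0)-\inf F\le C_1N$, the second and third derivatives of $F$ have norm at most $C_1$, and
\[
\E\|\xi(x,z)-\xi(x',z)\|^2\le C_1^2\,\bar\omega(\|x-x'\|)^2,\qquad \E\|\xi(x,z)\|^2\le C_1^2\,\bar\omega(N)^2 .
\]
\end{Lemma}

Say that a point \emph{touches} $u_{j,i}$ if $\cor(u_{j,i},y_j)\ge1/16$, and touches $v_n$ if $\cor(v_n,e_n)\ge1/16$. It \emph{passes} checkpoint $n$ if the scales $j$ at which it touches $u_{j,i_j(n)}$ have total weight more than $1/4$. It \emph{exposes} $v_n$ if it touches $v_n$ or $v_{n+1}$, or if it passes checkpoint $n$ and, when $n>1$, touches $v_{n-1}$.

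\begin{Lemma}\label{lem:critical}
Suppose that all pairs of secrets have inner product at least $-1/16$. Then every point with $\|\nabla F(x)\|\le\lambda$ touches $v_N$.
\end{Lemma}

Apart from the checkpoints, $f$ depends on the secrets only through the fields $V_j=\sqrt{w_j}\,U_j+W_j$. Near a query, these enter through their values at no more than nine points of $\Z^2$. We say that the query \emph{reads} these points from its sample. For a finite set $P\subset\Z^2$, define
\[
\kappa_{j,i}(P)=\min\Bigg\{\omega_j^2\sum_{l,m}\frac{2^{|j-l|}\alpha_{l,m}^2}{\omega_l^2}\ :\ \sum_{l,m}\alpha_{l,m}\Lambda_{l,m}=\Lambda_{j,(i,0)}\text{ on }P\Bigg\},
\]
where the sums run over the tents used in the noise. This is the cost of imitating the signal of $u_{j,i}$ on $P$ by noise, so it measures what $P$ reveals about $u_{j,i}$. Clearly $\kappa_{j,i}(P)\le1$, which bounds the total by $2J|P|$. The next lemma removes the factor $J$.

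\begin{Lemma}\label{lem:info}
Every finite $P\subset\Z^2$ satisfies $\sum_{j,i}\kappa_{j,i}(P)\le C|P|$.
\end{Lemma}

\begin{Lemma}\label{lem:luck}
Fix $Q$ and let $k$ be large. Run any algorithm with at most $Q$ queries, and let $P_s$ be the set of points that it reads from sample $z_s$. With probability at least $1/2$, all of the following hold.
\begin{enumerate}
\item[(i)] All pairs of secrets have inner product at least $-1/16$.
\item[(ii)] The queries and the output touch only keys that an earlier query exposed.
\item[(iii)] Every secret $u_{j,i}$ touched by a query satisfies $w_j\omega_j^{-2}\sum_s\kappa_{j,i}(P_s)>2^{-10}$.
\end{enumerate}
\end{Lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Consider first the normalized problem. Suppose that (i)--(iii) hold and $\|\nabla F(\hat x)\|\le\lambda$. By Lemma \ref{lem:critical} the output touches $v_N$, so some query exposed $v_N$. By (ii), a query raises the largest exposed index by at most one, and it raises it to $n$ only by passing checkpoint $n$. Hence $Q\ge N$, and every checkpoint was passed.

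Each secret $u_{j,i}$ occurs in at most $\tau_j$ checkpoints. Using (iii), the identity $w_j^2\tau_j/\omega_j^2=S^{-2}$, Lemma \ref{lem:info} and $\sum_s|P_s|\le9Q$,
\[
\frac N4\le\sum_{u_{j,i}\text{ touched}}w_j\tau_j\le\frac{2^{10}}{S^2}\sum_s\sum_{j,i}\kappa_{j,i}(P_s)\le\frac{CQ}{S^2}.
\]
Thus $\|\nabla F(\hat x)\|>\lambda$ with probability at least $1/2$, unless
\begin{equation}\label{eqn:normalized}
Q\ge\max\{N,\ cN\bar\I(1)^2\}.
\end{equation}

Now we rescale. Set
\[
g=\frac{2\epsilon}\lambda,\qquad \ell=\frac{2C_1r_\epsilon}\lambda,\qquad N=\Big\lfloor\frac{\Delta}{C_1g\ell}\Big\rfloor,\qquad \bar\omega(s)=\frac{\omega(\ell\min\{s,N\})}{2C_1g}.
\]
The hypothesis $\epsilon r_\epsilon\le c\Delta$ gives $N\ge1$. By Lemma \ref{lem:regular}, the samples $g\ell f(x/\ell,z)$ satisfy (\ref{eqn:F}) and (\ref{eqn:noise}), because $C_1g/\ell\le L$, $C_1g/\ell^2\le\rho$ and $\omega\le2\sigma$. The threshold $\lambda$ becomes $2\epsilon$, so the algorithm must satisfy (\ref{eqn:normalized}). In particular $Q\ge c\Delta/(\epsilon r_\epsilon)$. Splitting the integral at $N\ell$ gives
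\[
\I(\ell)\le\frac{2C_1g}{\sqrt\ell}\,\bar\I(1)+\frac{4\sigma}{\sqrt{N\ell}} .
\]
Since $N\ell\ge c\Delta/\epsilon$ and $\I(r_\epsilon)\le C\I(\ell)$, we obtain $\T(\epsilon)\le C\big(N\bar\I(1)^2+\sigma^2/\epsilon^2\big)$.

It remains to show $Q\ge\sigma^2/(64\epsilon^2)$, which is a standard two-point argument. On $\R$, take $f(x,z)=4\epsilon^2x^2/\Delta-zx$ with $z\sim\mathcal N(\pm4\epsilon,\sigma^2)$ and a uniformly random sign. Both problems satisfy (\ref{eqn:F}) and (\ref{eqn:noise}). If $Q<\sigma^2/(64\epsilon^2)$, Pinsker's inequality shows that the two laws of $Q$ samples have total variation distance below $1/2$. The output then fails to have the correct sign with probability above $1/4$, and in that case $|F'(\hat x)|\ge4\epsilon$.
\end{proof}

\section{Adaptive SGD with multiscale momentum}\label{sec:adaptive}
The batch sizes in Theorem \ref{thm:upper} depend on the whole function $\omega$, which is rarely known. If we accept logarithmic factors, we can instead give every scale the same budget. Only two scalars then remain, and they can be chosen by validation.

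\begin{algorithm}[h]
\caption{Adaptive SGD with Multiscale Momentum}\label{alg:adaptive}
\begin{algorithmic}
\STATE{\bfseries Input:} point $x_0$, horizon $T\ge2$.
\STATE For all powers of two $\eta\in[T^{-2},16]$ and $K\in[1,T]$, run Algorithm \ref{alg:main} with $b=T$ and $b_l=K2^l$.
\STATE Let $m$ be the number of runs. Estimate the gradient at each output from $mT$ fresh samples.
\STATE Output the point $\hat x$ whose estimated gradient has the smallest norm.
\end{algorithmic}
\end{algorithm}

\begin{Theorem}\label{thm:adaptive}
Algorithm \ref{alg:adaptive} makes $O(T\log^4T)$ queries. Under (\ref{eqn:F}) and (\ref{eqn:noise}), it has $\E\|\nabla F(\hat x)\|\le\epsilon$ for every $\epsilon$ such that $\epsilon r_\epsilon\le\Delta$, $\Delta/\epsilon\in[1/T,T]$ and $T\ge C\big(\T(\epsilon)+L\Delta/\epsilon^2\big)$.
\end{Theorem}

So a single algorithm attains every entry of Table \ref{tab:rates} up to logarithms, without being told which one applies. The proof is in Appendix \ref{app:adaptive}.

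\section{Applications}\label{sec:apps}
\subsection{When is the rate $\epsilon^{-3}$ attainable?}
Evaluating $\I$ for $\omega(r)=\min\{r^\nu,1\}$ gives Table \ref{tab:rates}. Letting $\epsilon\to0$ in Theorems \ref{thm:upper} and \ref{thm:lower} gives a general criterion.

\begin{Corollary}
Fix $\Delta,L,\rho,\sigma$ and $\omega$. The optimal number of queries is $O(\epsilon^{-3})$ if and only if $\int_0^1\omega(r)\,r^{-3/2}\,dr<\infty$.
\end{Corollary}

The same condition appears in Bernstein's theorem on absolutely convergent Fourier series \cite{Zyg}. In the setting of \cite{TC}, where $\omega(r)=\min\{\sigma_Hr,2\sigma\}$, we have $\I(0)^2=32\sigma\sigma_H$. This recovers the product $\sigma\sigma_H$ in the rate of their normalized method.

\subsection{Losses with kinks}
If gradients are bounded, a first moment can replace mean-square smoothness.

\begin{Corollary}\label{cor:kinks}
Suppose that $F(x_0)-\inf F\le\Delta$, that the sampled gradients are unbiased with norm at most $G$, and that for all $x$ and $y$,
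\begin{equation}\label{eqn:mean}
\E\|\nabla f(x,z)-\nabla f(y,z)\|\le L\|x-y\| .
\end{equation}
For $\epsilon\le\min\{G,\sqrt{L\Delta}\}$, Algorithm \ref{alg:main} attains $\E\|\nabla F(\hat x)\|\le\epsilon$ with
\[
O\left(\frac{\Delta LG}{\epsilon^3}\log^2\frac{2G}\epsilon+\frac{G^2}{\epsilon^2}\right)\quad\text{queries.}
\]
\end{Corollary}
\begin{proof}
Condition (\ref{eqn:mean}) makes $F$ $L$-smooth. Since $\|\nabla f(x,z)-\nabla f(y,z)\|\le2G$, condition (\ref{eqn:noise}) holds with $\sigma=G$ and $\omega(r)=\min\{\sqrt{2GLr},2G\}$. Then $\I(\epsilon/L)=\sqrt{2GL}\,(2+\log(2G/\epsilon))$, and Theorem \ref{thm:upper} applies.
\end{proof}

Condition (\ref{eqn:mean}) permits jumps. Let each $f(\cdot,z)$ be $G$-Lipschitz. Suppose that the signs of $B$-Lipschitz functions $a_1(\cdot,z),\dots,a_m(\cdot,z)$ select which of finitely many $L_0$-smooth functions it equals. For a ReLU network, the $a_i$ are the pre-activations. Suppose also that
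\[
\Pr\big[|a_i(x,z)|\le u\big]\le pu\qquad\text{for all }i,\ x\text{ and }u>0 .
\]
Then $f(\cdot,z)$ is almost surely differentiable at each fixed point, and its gradient is unbiased by dominated convergence. The sign patterns at $x$ and $y$ differ with probability at most $mpB\|x-y\|$. Hence (\ref{eqn:mean}) holds with $L=L_0+2GmpB$.

The probability bound holds for absolute and quantile losses when the label has a bounded conditional density. It holds for a hidden layer of unit-norm filters when the one-dimensional marginals of the input have uniformly bounded densities. It holds at any depth when each pre-activation receives independent noise of bounded density. For networks, the global constants $G$, $B$ and $L_0$ presume bounded inputs and a parametrization that keeps the weights bounded.

\section{Conclusion and Future Work}\label{sec:conclusion}
We have shown that one integral of the noise modulus determines the query complexity of finding a critical point. The speedup of Hessian-corrected momentum does not require smooth samples. It survives down to H\"older exponent $1/2$, where it loses exactly a squared logarithm.

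Several questions remain. Our lower bound uses Gaussian noise in high dimension, so it does not show that the squared logarithm is needed in the narrower class of Corollary \ref{cor:kinks}. It counts queries rather than distinct samples. We also do not know whether adapting to an unknown modulus must cost a logarithmic factor. Finally, we have not tested multiscale momentum empirically. Measuring $\omega$ along the training paths of real networks would be a natural first step.

\appendix
\section{Appendix}
\subsection{Supplemental Lemmas}
\begin{Lemma}\label{lem:integral}
Every modulus satisfies $\Sigma(r)/2\le\I(r)\le\Sigma(r)$, and $\I(r/a)\le\sqrt a\,\I(r)$ for $a\ge1$.
\end{Lemma}
\begin{proof}
On $[s,2s]$ we have $\omega(s)\le\omega(u)\le\omega(s)u/s$. So the integral over this interval lies between $2-\sqrt2$ and $2\sqrt2-2$ times $\omega(s)/\sqrt s$. For the last claim, substitute $u=u'/a$ and use $\omega(u'/a)\le\omega(u')$.
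\end{proof}

\begin{Lemma}\label{lem:pull}
Let $\|v\|=1$ and $a\ge20$. If $\|e-a\nabla_e\cor(v,e)\|\le1$, then $\phi(v,e)=1$.
\end{Lemma}
\begin{proof}
Let $s=\sqrt{1+\|e\|^2}$ and $\gamma=\cor(v,e)$, so that $\nabla_e\cor(v,e)=v/s-\gamma e/s^2$. Taking inner products with $e$ and with $v$ gives
\[
\|e\|^2\le\|e\|+a\gamma/s^2,\qquad a(1-\gamma^2)\le s+\gamma s^2 .
\]
Suppose $\gamma<1/8$. If $\gamma<0$, the first inequality gives $\|e\|\le1$. So $\gamma^2\le1/2$ in every case. The first inequality and $\|e\|\le s^2/2$ also give $s^2\le2+a/(4s^2)$, hence $s^2\le2+\sqrt a/2$. The second then gives $a/2\le2s^2\le4+\sqrt a$, which is false for $a\ge20$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:descent}}
Define $x_T$ by the same rule as the other iterates. We have $\langle\nabla F(x_t),\hat g_t/\|\hat g_t\|\rangle\ge\|\nabla F(x_t)\|-2\|\hat\epsilon_t\|$, and this also holds for $\hat g_t=0$ if the left side is read as zero. By smoothness,
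\[
F(x_{t+1})\le F(x_t)-\eta\|\nabla F(x_t)\|+2\eta\|\hat\epsilon_t\|+L\eta^2/2 .
\]
Sum over $t<T$, take expectations and divide by $\eta T$. \qed

\subsection{Proof of Lemma \ref{lem:error}}
Unroll the recursion from $t$ back to $0$. This uses fewer than $K$ updates of the first kind and reaches a multiple $t'$ of $K$. Each further update clears the lowest non-zero binary digit of $t'/K$, so each level occurs at most once. The list of updates depends only on $t$.

The error $\hat\epsilon_t$ is the sum of the biases and centered errors of these updates and of $\hat g_0$. Each update draws fresh samples after its points are chosen. The centered errors are therefore martingale differences, and their variances add. The variance is at most $\sigma^2/b$ for $\hat g_0$, at most $\omega(r)^2/K^2$ for an update of the first kind, and at most $\omega(2^lr)^2/b_l$ at level $l$.

Only the first kind is biased. At a point $x$ with step $u$, where $\|u\|\le\eta$, its bias is
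\[
\tfrac1K\big(\nabla F(x+Ku)-\nabla F(x)\big)-\big(\nabla F(x+u)-\nabla F(x)\big).
\]
This has norm at most $2L\eta$. Comparing both terms with $\nabla^2F(x)u$ bounds it by $\rho(K+1)\eta^2/2\le\rho K\eta^2$ as well. Summing fewer than $K$ biases gives at most $\min\{2Lr,\rho r^2\}$. \qed

\subsection{Proof of Lemma \ref{lem:scales}}
Let $\tau_{j+1}$ be the least power of two above $\tau_j$ that satisfies the first two conditions of (\ref{eqn:scales}). If there is none, stop and put $J=j$ and $\tau_{J+1}=\infty$. Since $\bar\omega$ is constant on $[N,\infty)$, we have $\tau_j<N$ for $j<J$. Hence $J\le N$.

Let $a(\tau)=\bar\omega(\tau)/\sqrt\tau$, and sum it over the powers of two in $[\tau_j,\tau_{j+1})$. Those with $\bar\omega(\tau)<2\omega_j$ contribute at most $7a(\tau_j)$, by a geometric series. The others satisfy
\[
\omega_j/(2\tau_j)<\bar\omega(\tau)/\tau\le\omega_j/\tau_j .
\]
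If there are any, there is a largest one $\tau^*$, because $\bar\omega$ is bounded, and then $2\tau^*=\tau_{j+1}$. They contribute at most $3.5\sqrt{\tau^*}\,\omega_j/\tau_j\le7a(\tau^*)\le10a(\tau_{j+1})$. By Lemma \ref{lem:integral}, $\bar\I(1)\le4\bar\I(16)\le68S$. \qed

\subsection{Proof of Lemma \ref{lem:regular}}\label{app:regular}
\emph{Building blocks.} The function $\widetilde\Lambda_{l,m}$ vanishes at distance $\tau_l$ or more from its center, so only $O(1)$ tents of each level matter near any point. Its derivatives of orders one to three are at most $C/\tau_l$. Indeed, nearby grid values differ by $O(1/\tau_l)$, and the extension preserves constants. We also have $\|\widetilde U_j\|\le1$.

The height vanishes for $|y|_w\le R$, and it satisfies $|y|_w\le R(h+2)$ and $\|\nabla h\|\le1/R$. The derivatives of $h$, $\cor(u,\cdot)$ and $\phi(u,\cdot)$ of orders one to three are bounded by absolute constants. The same is true of $M_n$, because $\sum_jw_j=1$.

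\emph{Derivatives of $H$.} The function $H$ is the sum of the products of $\widetilde\Lambda_{j,(i,0)}(\theta,h(y))$ and $\sqrt{w_j}\langle u_{j,i},y_j\rangle$. The second factor is linear and $1$-Lipschitz, with absolute value at most $R(h+2)$. Near a point of height $h$, only scales with $\tau_j\ge h$ contribute, and $\sum_{j:\tau_j\ge h}(h+2)/\tau_j\le2$. In $\partial_\theta H$ and in every derivative of order two or three, each term of the product rule differentiates the first factor. The gradient $\nabla_yH$ is the vector $(\sqrt{w_j}\,\widetilde U_j)_j$, of norm at most one, plus $O(R)$ times $\nabla h$. So for an absolute constant $C_0\ge1$ that does not depend on $R$,
\begin{equation}\label{eqn:H}
\|\nabla_yH\|\le C_0,\qquad |\partial_\theta H|,\ \|\nabla^2H\|,\ \|\nabla^3H\|\le C_0R .
\end{equation}

\emph{Derivatives of $E$ and $Z$.} Write $Z=Z_0(\theta)-2\sum_{n=1}^N\phi_n\int_0^\theta\pi(s-n)\,ds$. Here $Z_0$ has bounded derivatives. Each integral lies in $[0,1]$ and is locally constant for $|\theta-n|>1$. Apart from $Z_0$ and the quadratic part of $E$, both functions are thus sums of terms with bounded derivatives. Each $e_n$ occurs in $O(1)$ terms, and near any point only $O(1)$ terms depend on $(\theta,y)$.

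In a unit direction $x'=(\theta',y',e')$, a derivative of order two or three is therefore at most $C(1+\sum_n\|e'_n\|^2)\le 2C$. After enlarging $C_0$, we also have $\|\nabla_{(\theta,y)}E\|\le C_0$. We now fix
\[
R=C_0+2,\qquad \lambda=\frac1{64C_0},\qquad A=5(C_0R+1).
\]
This proves the bounds on the derivatives of $F$.

\emph{Gap.} We have $F(0)\le0$. The first two terms of $F$ sum to at least $-\frac12\sum_j\sqrt{w_j}\ge-N/2$, and $E\ge-200N$. The integrand of $Z$ lies in $[-1,1]$. It equals $-1$ for $s\le0$ and $1$ for $s\ge N+1$. Hence $Z\ge-(N+1)$.

\emph{Noise.} We have $-\xi=\xi_1+\xi_2$, where $\xi_1$ has $\widetilde W_j$ in register $y_j$ and zeros elsewhere, and
\[
\xi_2=\sum_{j,l,m}2^{-|j-l|/2}\,\omega_l\,\langle\zeta_{j,l,m},y_j\rangle\,\nabla_x\big[\widetilde\Lambda_{l,m}(\theta,h(y))\big].
\]
Let $r=\|x-x'\|$. The map $x\mapsto(\theta,h(y))$ is $1$-Lipschitz, and $\sum_j2^{-|j-l|}\le3$. By independence,
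\[
\E\|\xi_1(x)-\xi_1(x')\|^2\le C\sum_l\omega_l^2\min\{1,r/\tau_l\}^2\le C\bar\omega(r)^2 .
\]
The last step sums two geometric series using (\ref{eqn:scales}). In the same way, $\E\|\xi_1\|^2\le C\bar\omega(N)^2$.

Each summand of $\xi_2$ is $B(x)\zeta_{j,l,m}$ for a matrix $B(x)$ of rank at most one. On its support $h$ is bounded, and hence so is $\|y\|$. Therefore $B$ is bounded and Lipschitz in Frobenius norm. Neither these bounds nor the number of summands depends on $k$. Since $\E\|B\zeta\|^2=\|B\|_F^2/k$, there is a number $C'$ independent of $k$ with
\[
\E\|\xi_2(x)\|^2\le C'/k,\qquad \E\|\xi_2(x)-\xi_2(x')\|^2\le C'\min\{1,r\}^2/k .
\]
As $\bar\omega(r)\ge\bar\omega(1)\min\{1,r\}$, it suffices to take $k\ge C'/\bar\omega(1)^2$. \qed

\subsection{Proof of Lemma \ref{lem:critical}}
Let $\|\nabla F(x)\|\le\lambda$. We examine each group of variables.

\emph{The registers $y_j$.} We have $\|(\sqrt{w_j}\,y_j)_j-\nabla_yH\|\le\lambda+\lambda C_0\le1/32$. By (\ref{eqn:H}), $|y|_w<R$, so $h$ vanishes near $y$. Therefore
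\[
\sum_jw_j\|y_j-\widetilde U_j(\theta,0)\|^2\le2^{-10}.
\]
The scales with $\|y_j-\widetilde U_j(\theta,0)\|\le1/16$ thus have total weight at least $3/4$.

Take such a scale $j$ and an index $1\le n\le N$ with $|\theta-n|\le1$, and let $u=u_{j,i_j(n)}$. The vector $\widetilde U_j(\theta,0)$ is a convex combination of values $U_j(p_1,0)$ with $|p_1-n|\le1$. Since $\tau_j\ge16$, the coefficient of $u$ in each of them is at least $7/16$. So $\langle u,y_j\rangle\ge7/16-1/16-1/16$, while $\|y_j\|\le17/16$. This gives $\cor(u,y_j)\ge1/8$. We conclude that $M_n(y)=1$ whenever $|\theta-n|\le1$.

\emph{The registers $e_n$.} Apart from $\lambda\|e_n\|^2/2$, every term of $F$ depends on $e_n$ as a non-increasing function of $\cor(v_n,e_n)$. Hence
\[
\nabla_{e_n}F=\lambda\big(e_n-a_n\nabla_{e_n}\cor(v_n,e_n)\big),\qquad a_n\ge50\big(\chi(\theta-n)M_n\phi_{n-1}+\phi_{n+1}\big).
\]
Lemma \ref{lem:pull} now gives two rules for $n\le N$, both trivial when $n\le0$:
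\begin{itemize}
\item[(a)] if $\phi_{n+1}\ge2/5$, then $\phi_n=1$;
\item[(b)] if $\phi_{n-1}\ge2/5$ and $|\theta-n|\le1$, then $\phi_n=1$.
\end{itemize}

\emph{The clock.} By (\ref{eqn:H}), $A|\partial_\theta Z|\le C_0R+1$. So $\sum_n\pi(\theta-n)\phi_n\in[2/5,3/5]$. With $n=\lfloor\theta\rfloor$, this sum is a convex combination of $\phi_n$ and $\phi_{n+1}$. One of them is at least $2/5$, so $n\le N$, and (a) gives $\phi_n\ge2/5$.

If $n<N$, then (b) gives $\phi_{n+1}=1$ and (a) gives $\phi_n=1$. The sum would then be $1$, a contradiction. So $n=N$ and $\phi_N>0$, which implies that $x$ touches $v_N$. \qed

\subsection{Proof of Lemma \ref{lem:info}}
If $\Lambda=\Lambda_{j,(i,0)}$ vanishes on $P$, then $\kappa_{j,i}(P)=0$. Otherwise call $(j,i)$ \emph{occupied}, and fix $p\in P$ with $\Lambda(p)>0$. Each $j$ has at most $2|P|$ occupied pairs. The \emph{depth} of an occupied pair is the largest integer $a\ge1$ such that $a<j\le J-a$ and no $q\in P$ satisfies
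\begin{equation}\label{eqn:annulus}
\tau_{j-a}<|q-p|\le3\tau_{j+a}.
\end{equation}
The depth is $0$ if there is no such $a$.

\emph{A pair of depth $a$ has $\kappa_{j,i}(P)\le C2^{-a}$.} This is clear for $a=0$. For $a\ge1$, let $\mathcal B$ be the square of radius $\tau_{j-a}$ about $p$. Let $\mathcal M_\pm$ index the tents of level $j\pm a$ that do not vanish on $\mathcal B$. Their centers are within $2\tau_{j\pm a}$ of $p$. So there are at most $25$ of each level, and all of them occur in the noise. Consider
\[
\Lambda(p)\sum_{m\in\mathcal M_+}\Lambda_{j+a,m}+\sum_{m\in\mathcal M_-}\big(\Lambda(\tau_{j-a}m)-\Lambda(p)\big)\Lambda_{j-a,m}.
\]
The grids are nested, so $\Lambda$ is bilinear on each cell of level $j-a$. It therefore equals its bilinear interpolant $\sum_m\Lambda(\tau_{j-a}m)\Lambda_{j-a,m}$. Since tents sum to one, the displayed function equals $\Lambda$ on $\mathcal B$. All other points of $P$ are farther than $3\tau_{j+a}$ from $p$, and both functions vanish there.

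The coefficients are at most $1$ at level $j+a$, and at most $4\tau_{j-a}/\tau_j$ in absolute value at level $j-a$. By (\ref{eqn:scales}),
\[
\kappa_{j,i}(P)\le C2^a\left[\Big(\frac{\omega_j}{\omega_{j+a}}\Big)^2+\Big(\frac{\omega_j/\tau_j}{\omega_{j-a}/\tau_{j-a}}\Big)^2\right]\le C2^{-a}.
\]

\emph{For $a\ge1$, at most $Ca|P|$ pairs have depth $a-1$.} This is a packing argument of the kind used for well-separated pairs \cite{CK}. At most $4a|P|$ occupied pairs have $j\le a$ or $j>J-a$. Every other pair of depth $a-1$ has a point $q$ satisfying (\ref{eqn:annulus}).

Let $\mu(s)$ be the largest size of a subset of $P$ with all distances greater than $s$. Fix $j$, and let $X\subseteq P$ attain $\mu(8\tau_{j+a})$. Extend $X$ to a maximal set $X'\subseteq P$ with all distances greater than $\tau_{j-a}/2$. By maximality, $p$ and $q$ are within $\tau_{j-a}/2$ of points $p',q'\in X'$. By (\ref{eqn:annulus}), $0<|p'-q'|\le4\tau_{j+a}$, so $p'$ and $q'$ are not both in $X$. Charge the pair $(j,i)$ to $p'$ if $p'\notin X$, and to $q'$ otherwise.

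A point of $X'\setminus X$ is within $4\tau_{j+a}$ of at most one point of $X$. So the charged point leaves at most two choices for $p'$. As $p'$ is at distance less than $2\tau_j$ from $\tau_j(i,0)$, it leaves at most four choices for $i$. The number of pairs at this $j$ is thus at most
\[
8\,|X'\setminus X|\le8\big(\mu(\tau_{j-a}/2)-\mu(8\tau_{j+a})\big).
\]
Since $\tau_{j+1}\ge4\tau_j$, each real number lies in at most $2a+3$ of the intervals $[\tau_{j-a}/2,8\tau_{j+a}]$. The function $\mu$ is non-increasing with values in $[0,|P|]$. Summing over $j$ gives at most $8(2a+3)|P|$ pairs.

Combining the two claims, $\sum_{j,i}\kappa_{j,i}(P)\le C|P|\sum_{a\ge1}a2^{-a}\le C|P|$. \qed

\subsection{Proof of Lemma \ref{lem:luck}}
Fix the randomness of the algorithm. We may assume that it makes exactly $Q$ queries on every sequence of answers, by stopping it or repeating a query. We treat its output as point number $Q+1$. For a uniform unit vector $u\in\R^k$ and a fixed $y$, the spherical cap bound \cite[Lemma 2.2]{Ball} gives
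\begin{equation}\label{eqn:cap}
\Pr[\langle u,y\rangle\ge1/16]\le e^{-k/512}\qquad\text{if }\|y\|\le1 .
\end{equation}
The number of secrets and keys does not depend on $k$. So it suffices to show that each individual failure has probability tending to zero as $k\to\infty$, uniformly over algorithms. For (i), this is (\ref{eqn:cap}).

\emph{Proof of (ii).} Near a point that does not expose $v_n$, both $\phi_n$ and the coefficient of $1+\cor(v_n,e_n)$ in $E$ vanish. There, $f$ agrees with the function obtained by replacing $v_n$ with zero. The runs on the two functions thus choose the same points, up to and including the first one that exposes $v_n$. The second run is independent of $v_n$. By (\ref{eqn:cap}), the first exposing point touches $v_n$ with probability at most $(Q+1)e^{-k/512}$.

\emph{Proof of (iii).} Fix $u=u_{j,i}$, and condition on all other secrets and on the keys. Replace $\phi(u,\cdot)$ by zero in every checkpoint. This does not change the chosen points up to and including the first one that touches $u$. In the modified problem, all answers are functions of the values of $V_1,\dots,V_J$ that have been read, and these functions do not depend on $u$. Let $\mathbb P_u$ be the law of these values. Let $\mathbb P_0$ be their law when $u$ is replaced by zero in $U_j$.

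Consider one sample and a fixed set $P$. Let $\Gamma$ be the matrix whose columns are the restrictions to $P$ of the functions $2^{-|j-l|/2}\omega_l\Lambda_{l,m}$. Under both laws, the $k$ coordinates of $V_j$ on $P$ are independent Gaussian vectors with covariance $\Gamma\Gamma^\top/k$. In coordinate $a$, their means differ by $\sqrt{w_j}\,u_a\Lambda_{j,(i,0)}|_P$, which lies in the range of $\Gamma$. Since $\|u\|=1$, the squared Mahalanobis length of the whole shift is
\[
kw_j\min\big\{\|\alpha\|^2:\Gamma\alpha=\Lambda_{j,(i,0)}|_P\big\}=kw_j\omega_j^{-2}\kappa_{j,i}(P).
\]

Let $Y_q=w_j\omega_j^{-2}\sum_s\kappa_{j,i}(P_s^q)$, where $P_s^q$ is the set read from $z_s$ by the first $q$ queries. This sequence is non-decreasing, and $Y_q$ is known before query $q$ is answered. Given the past, the values read by query $q$ are Gaussian under both laws, with the same covariance. Squared Mahalanobis lengths add under Gaussian conditioning, so the conditional shift has squared length $k(Y_q-Y_{q-1})$.

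The likelihood ratio of a Gaussian shift of squared length $\delta^2$ has second moment $e^{\delta^2}$. Hence, if $\mathcal L_q$ is the likelihood ratio of $\mathbb P_u$ to $\mathbb P_0$ after $q$ queries, then $\mathcal L_q^2e^{-kY_q}$ is a $\mathbb P_0$-martingale with mean one. Let $q^*$ be the last $q\in\{0,\dots,Q\}$ with $Y_q\le2^{-10}$. It is a stopping time because $Y$ is predictable. So $\E_0[\mathcal L_{q^*}^2]\le e^{k/1024}$.

Let $\mathcal E_u$ be the event that one of the first $q^*+1$ points touches $u$. It is determined by the first $q^*$ answers, and it occurs whenever (iii) fails for $u$. Under $\mathbb P_0$ the points do not depend on $u$, so (\ref{eqn:cap}) gives $\E_u\mathbb P_0(\mathcal E_u)\le(Q+1)e^{-k/512}$. By Cauchy--Schwarz,
\[
\E_u\mathbb P_u(\mathcal E_u)\le\big(e^{k/1024}(Q+1)e^{-k/512}\big)^{1/2}=\sqrt{Q+1}\;e^{-k/2048}.
\]
This tends to zero, as required. \qed

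\subsection{Proof of Theorem \ref{thm:adaptive}}\label{app:adaptive}
Each level uses at most $T$ samples, so a run makes $O(T\log T)$ queries. There are $m=O(\log^2T)$ runs, and validation makes $m^2T$ queries.

For a run with $r=K\eta$, the expression under the square root in Lemma \ref{lem:error} is at most $\sigma^2/T+2\eta\Sigma(r)^2$. By Lemmas \ref{lem:descent} and \ref{lem:integral}, the expected gradient norm at its output is at most
\[
\frac\Delta{\eta T}+2\min\{2Lr,\rho r^2\}+\frac{L\eta}2+\frac{2\sigma}{\sqrt T}+6\sqrt\eta\,\I(r).
\]
The grid contains an $\eta$ with $8\le\eta\epsilon T/\Delta<16$. For large $C$ this gives $\eta\le16\epsilon/(CL)\le r_\epsilon/32$. Since $\epsilon r_\epsilon\le\Delta$, the grid also contains a $K$ with $r_\epsilon/64<K\eta\le r_\epsilon/32$. For this pair the first two terms are each at most $\epsilon/8$. The other three are $O(\epsilon/\sqrt C)$, because $\I(r)\le8\I(r_\epsilon)$.

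The largest of the $m$ validation errors has expectation at most $\sqrt{m\cdot\sigma^2/(mT)}$. Selection therefore adds at most $2\sigma/\sqrt T\le2\epsilon/\sqrt C$. For large $C$ the total is at most $\epsilon$. \qed

\end{document}
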